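# Local Minimization of the Generalized Elastic Net with Smoothed ℓ₀ Penalty Is NP-Hard outside the Convex Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₀ penalty is often replaced by $\sum_i x_i^2/(x_i^2+\delta)$ in the hope that at least a local solution can be computed efficiently. We study the worst-case complexity of least squares with this penalty (weight $\lambda_1$) and a ridge term (weight $\lambda_2$). Fix positive rational parameters with $\lambda_1>4\lambda_2\delta$, which is exactly the range where the objective can be nonconvex. For some $\varepsilon_0>0$, it is NP-hard to find a point of $\mathbb R^N$ within distance $\varepsilon_0\sqrt N$ of any local minimizer. This order is optimal, since ridge regression achieves $O(\sqrt N)$. Deciding whether the minimum is below a given number is $\exists\mathbb R$-complete, although the unsmoothed question lies in NP. Finding a point with gradient norm at most $\varepsilon$, for $\varepsilon$ given in binary, is CLS-complete. All three results hold for tall matrices whose columns are arbitrarily close to orthogonal.

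## Keywords

Smoothed ℓ₀ Penalty, Elastic Net, Local Minimizer, NP-Hardness, Existential Theory of the Reals, CLS

## 1. Introduction

Sparse recovery seeks a vector $x\in\mathbb R^N$ with few nonzero entries that explains measurements $y\approx Ax$ [1]. Finding the sparsest such vector is NP-hard [2]. Adding the ridge term of the elastic net [3] to the ℓ₀ penalty gives

$$\min_{x\in\mathbb R^N}\ \tfrac12\|Ax-y\|^2+\lambda_1\|x\|_0+\lambda_2\|x\|^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. A common response to the hardness is to smooth the penalty [4]. Li and Ye [5] minimize

$$F(x)=\tfrac12\|Ax-y\|^2+\lambda_1\sum_{i=1}^N\frac{x_i^2}{x_i^2+\delta}+\lambda_2\|x\|^2. \tag{2}$$

They show that the critical points of $F$ solve a polynomial system with finitely many solutions, and deduce that a reweighted least squares iteration converges to one of them. This leaves open whether smoothing makes any kind of solution efficiently computable.

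The standard hardness results for sparse regression concern global solutions. Examples are the strong NP-hardness for concave penalties [6] and the recent condition-number barrier under a small-set expansion hypothesis [7]. Local solutions can be much easier. The origin is always a local minimizer of (1), and local minimizers of the $\ell_p$ problem, $0<p<1$, can be found in polynomial time [8].

Hardness of local solutions is known for more flexible problems. Murty and Kabadi [9] proved that testing local minimality is co-NP-hard. Ahmadi and Zhang [10] proved that approximating a local minimizer of a quadratic over a polytope is NP-hard. Fearnley *et al.* showed that the class CLS, which captures gradient descent, equals PPAD ∩ PLS [11], and that computing KKT points of box-constrained quadratic programs is complete for it [12]. Ahmadi and Hall [13] recently proved hardness of computing critical points of specially constructed functions.

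These reductions choose their own constraints or nonlinear terms. Problem (2) has no constraints and a single fixed analytic nonlinearity, and $\delta$ fixes its length scale. We show that it is nevertheless hard in each of these senses. Put

$$\mu=\frac{\lambda_1}{2\delta}-2\lambda_2. \tag{3}$$

The objective is described as convex in [5]. In fact it is convex exactly when $A^{\mathrm T}A\succeq\mu I$, and then its minimizer can be approximated in polynomial time. Now fix positive rationals $\lambda_1,\lambda_2,\delta$ with $\mu>0$, such as the experimental values in [5]. Fix also an arbitrarily small rational $\kappa\in(0,\mu/2]$, and consider rational inputs $(A,y)$ with

$$\|A^{\mathrm T}A-\mu I\|\le\kappa. \tag{4}$$

We prove the following.

- It is NP-hard to come within $\varepsilon_0\sqrt N$ of any local minimizer of $F$, for a constant $\varepsilon_0>0$ (Theorem 1). So even a coarse local solution of (2) is at least as hard to find as a global solution of (1).
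- Deciding whether $\min F<t$ is complete for $\exists\mathbb R$, the class of problems reducible to real polynomial feasibility (Theorem 2). Unless $\exists\mathbb R=\mathrm{NP}$, smoothing moves the problem out of NP.
- Computing an approximate critical point, with accuracy given in binary, is CLS-complete (Theorem 3).

The proofs rest on two constructions. Four copies of the penalty imitate the relation $u=z^2$ without creating unwanted critical points. Many copies form an almost perfectly symmetric circular valley, which turns an exponentially weak signal into a displacement of order $\sqrt N$.

Section 2 rewrites the problem in a form suited to reductions. Section 3 proves the three theorems. Section 4 compares them with the tractable cases and with other penalties, and Section 5 concludes.

## 2. Problem Reformulation

In Sections 2 and 3, the parameters $\lambda_1,\lambda_2,\delta,\kappa$ are fixed as above. Positive constants $c,C$, and those in $O(\cdot)$, depend only on them. Define

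$$h(t)=\lambda_1\left(\frac{t^2}{t^2+\delta}+\frac{t^2}{4\delta}\right),\qquad\text{so that}\qquad h''(t)=\frac{\lambda_1}{2\delta}\,\frac{(t^2-\delta)^2(t^2+5\delta)}{(t^2+\delta)^3}. \tag{5}$$

Then $h$ is strictly convex, $h''$ has a double zero at $\sqrt\delta$, and

$$F(x)=\tfrac12\|Ax-y\|^2-\tfrac\mu2\|x\|^2+\sum_i h(x_i). \tag{6}$$

We work with the Moreau envelope

$$\varphi(t)=\min_{x\in\mathbb R}\left\{h(x)+\tfrac\kappa2(x-t)^2\right\}.$$

The minimum is attained at $x=T^{-1}(t)$, where $T(x)=x+h'(x)/\kappa$ is an analytic diffeomorphism of $\mathbb R$. Moreover,

$$\varphi'(T(x))=h'(x),\qquad \varphi''(T(x))=\frac{\kappa h''(x)}{\kappa+h''(x)}.$$

Since $h'(x)=\frac{\lambda_1}{2\delta}x+O(1)$ and $\frac{\lambda_1}{2\delta}\ge2\kappa$, we obtain three properties.

**(P1)** The function $\varphi$ is analytic, $\varphi'$ is strictly increasing, and $0\le\varphi''\le\kappa$. At $t_0=T(\sqrt\delta)$ we have $\varphi''=\varphi'''=0<\varphi''''$.

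**(P2)** $\varphi'(t)=\kappa't+O(1)$ on $\mathbb R$, for some $\kappa'\ge2\kappa/3$.

**(P3)** The set $T(\mathbb Q)$ consists of rationals and is dense in $\mathbb R$. All derivatives of $\varphi$ are rational on it.

Our reductions produce functions of the form

$$G(v)=\sum_{i=1}^N\varphi\big(\tau+(Lv)_i\big)+q(v), \tag{7}$$

where the number $\tau$, the matrix $L$ and the quadratic polynomial $q$ are rational. We say that $G$ has *deficit* $\nu$ if $\nabla^2q\succeq-\nu L^{\mathrm T}L$. For fixed $\tau$, this property is preserved by sums and by rational linear substitutions. We call $G$ *admissible* if $L$ is injective and $G$ has deficit $\kappa/2$.

The following procedure converts an admissible function into an instance of (2). Here $\mathbf 1$ is the all-ones vector.

> **Algorithm 1.** Construction of $(A,y)$ from an admissible $G$
>
> 1: Set $K=\kappa L^{\mathrm T}L+\nabla^2q$ and $\pi(x)=K^{-1}\big(\kappa L^{\mathrm T}(x-\tau\mathbf 1)-\nabla q(0)\big)$.
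>
> 2: Set $Q(x)=\frac\kappa2\|x-\tau\mathbf 1-L\pi(x)\|^2+q(\pi(x))$.
>
> 3: Compute a rational matrix $A$ with $A^{\mathrm T}A=\mu I+\nabla^2Q$.
>
> 4: Output $A$, $y=-A(A^{\mathrm T}A)^{-1}\nabla Q(0)$ and $\pi$.

## 3. Complexity of the Problem

We first verify Algorithm 1, then build the components of the reductions, and finally prove the theorems.

**Lemma 1.** *Algorithm 1 runs in polynomial time, and its output satisfies* (4). *The map $\pi$ takes the critical points, local minimizers and global minimizers of $F$ bijectively onto those of $G$. On these sets its inverse is $v\mapsto T^{-1}(\tau\mathbf 1+Lv)$, with $T^{-1}$ applied entrywise. For all $x,x'$,*

$$\|L(\pi(x)-\pi(x'))\|\le2\|x-x'\|,\qquad \|\nabla G(\pi(x))\|\le\|L\|\,\|\nabla F(x)\|. \tag{8}$$

*Proof.* Admissibility gives $K\succeq\frac\kappa2L^{\mathrm T}L\succ0$, so $0\preceq\kappa LK^{-1}L^{\mathrm T}\preceq2I$. This proves the first inequality in (8). It also shows that $\nabla^2Q=\kappa I-\kappa^2LK^{-1}L^{\mathrm T}$ has norm at most $\kappa$, which gives (4).

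For step 3, symmetric Gaussian elimination writes the positive definite matrix $\mu I+\nabla^2Q$ as $\sum_jd_jb_jb_j^{\mathrm T}$, with rational vectors $b_j$ and rational $d_j>0$. A positive rational $a/b=ab/b^2$ is a sum of polynomially many rational squares: expand $ab$ in binary, and note that each power of two is a square or a sum of two equal squares. This yields the rows of $A$.

Consider

$$H(x,v)=\sum_ih(x_i)+\tfrac\kappa2\|x-\tau\mathbf 1-Lv\|^2+q(v).$$

It is strongly convex in $x$ and in $v$ separately. Its minimum over $v$ is attained at $\pi(x)$ and, by (6), equals $F(x)$ up to a constant. Its minimum over $x$ is attained at $T^{-1}(\tau\mathbf 1+Lv)$ and equals $G(v)$. Both partial minimizers are smooth maps. Hence the critical points, local minimizers and global minimizers of $H$ correspond bijectively to those of $F$, and also to those of $G$.

Finally, let $v=\pi(x)$ and $\bar x=T^{-1}(\tau\mathbf 1+Lv)$. Strong convexity in $x$ gives $\kappa\|x-\bar x\|\le\|\nabla_xH(x,v)\|=\|\nabla F(x)\|$. Since $\nabla_vH(x,v)=0$, we have $\nabla G(v)=\nabla_vH(\bar x,v)=\kappa L^{\mathrm T}(x-\bar x)$. This proves the second inequality. □

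Let $\mathcal E=z\partial_z+2u\partial_u$. This operator differentiates along the curves $t\mapsto(tz,t^2u)$ at $t=1$, and we use it in the same sense for vectors $z,u$. The next lemma provides the squaring device. Its part (b) holds on the whole plane, which lets us control every critical point of our constructions.

**Lemma 2.** *There are $\tau\in T(\mathbb Q)$ with $\varphi''(\tau)<\kappa/12$, a rational $\sigma>0$, a constant $c_0>0$, and a function $S(z,u)$ of the form* (7), *with $N=4$, injective $L$ and deficit $\kappa/4$, such that the following hold.*

(a) *$S$ is even in $z$ and has bounded second derivatives. Near the origin,*

$$S(z,u)=\sigma(z^2-u)^2+\widetilde S(z^2,u), \tag{9}$$

*where $\widetilde S$ is a convergent power series with no terms of degree less than three.*

(b) *For all $(z,u)\in\mathbb R^2$,*

$$\mathcal ES(z,u)\ge c_0\min\big\{(z^2-u)^2+z^6,\ z^2+u^2\big\}. \tag{10}$$

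*Proof.* For small $b\ge0$, put $\tau=t_0+b$, $f_j=\varphi^{(j)}(\tau)$, $\sigma=f_4/12$ and $\omega=6f_3/f_4$. By (P1), as $b\downarrow0$ we have $f_2=O(b^2)$ and $\omega\sim6b$, while $\sigma$ has a positive limit. Define

$$\begin{aligned}
P_b&=\varphi(\tau-u+z)+\varphi(\tau-u-z)+2\varphi(\tau+u)-4\varphi(\tau),\\
S_b&=P_b-f_2(z^2+2u^2)+\sigma\omega^2u^2.
\end{aligned}$$

The Taylor polynomial of $P_b$ of degree four is

$$f_2(z^2+2u^2)-f_3uz^2+\sigma(z^4+6z^2u^2+2u^4).$$

Since $f_3=2\sigma\omega$, we get

$$S_b=\sigma\big[(z^2-\omega u)^2+6z^2u^2+2u^4\big]+R_b, \tag{11}$$

where $R_b$ is even in $z$ and has only terms of degree at least five.

Write $r=|z|+|u|$. For $r\le r_0$ with $r_0$ small, uniformly in small $b$,

$$|\mathcal ER_b|\le C\big(z^6+|u|z^4+|u|^5\big).$$

Let $D=(z^2-\omega u)^2+z^2u^2+u^4$. From $z^4\le2(z^2-\omega u)^2+2\omega^2u^2$ we obtain

$$z^6\le2(r_0^2+\omega^2)D,\qquad |u|z^4=|uz|\,|z|^3\le\sqrt{2(r_0^2+\omega^2)}\,D,\qquad |u|^5\le r_0D.$$

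Applying $\mathcal E$ to the bracket in (11) gives at least $4D$. We can therefore fix $r_0$ so that, for all small $b$,

$$\mathcal ES_b\ge\sigma D\ge c\big[(z^2-\omega u)^2+z^6\big]\qquad(r\le r_0). \tag{12}$$

For $r\ge r_0$, put $g(t)=\varphi'(t_0+t)-\varphi'(t_0)$. Then

$$\mathcal EP_0=(z-2u)\,g(z-u)-(z+2u)\,g(-z-u)+4u\,g(u).$$

By evenness we may assume $zu\ge0$. The first term is negative only if $z$ lies between $u$ and $2u$. In that case it is at least $-u\,g(u)$, so the first and third terms always have a nonnegative sum. The middle term, with its sign, is at least $r\min\{|g(r)|,|g(-r)|\}$. By (P1) and (P2), this is at least $cr^2$.

Since $g$ is Lipschitz, $|\mathcal ES_b-\mathcal EP_0|\le C(br+b^2r^2)$. Thus, for all small $b$,

$$\mathcal ES_b\ge c\,r^2\qquad(r\ge r_0). \tag{13}$$

The quadratic polynomial in the representation (7) of $S_b$ has Hessian $O(b^2)$, whereas $L^{\mathrm T}L=\mathrm{diag}(2,4)$. So $S_b$ has deficit $\kappa/4$ for small $b$. By (P3), we may fix a small $b>0$ with $\tau\in T(\mathbb Q)$ and $f_2<\kappa/12$. Set $S(z,u)=S_b(z,u/\omega)$. This substitution commutes with $\mathcal E$. Hence (P1) and (11) give (a), and (12) and (13) give (b). □

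From now on $\tau$, $\sigma$ and $S$ are fixed. By [5], $F$ cannot have a circle of critical points. The next lemma shows that it can come exponentially close. The arrangement is borrowed from ring models of neural networks [14].

**Lemma 3.** *For large even $J$, let $a_j\in\mathbb Q^2$ be within $2^{-J}$ of $(\cos\frac{2\pi j}J,\sin\frac{2\pi j}J)$, with $a_{j+J/2}=-a_j$. Put*

$$W(w)=\sum_{j=1}^J\varphi(\tau+a_j^{\mathrm T}w)-\frac{\kappa J}{24}\|w\|^2,\qquad w\in\mathbb R^2.$$

(a) *$\sum_ja_ja_j^{\mathrm T}\succeq\frac J3I$, the function $W$ has deficit $\kappa/4$, and $\nabla W(0)=0$.*

(b) *There is $r_1>0$, independent of $J$, such that $\nabla^2W(w)\prec0$ whenever $\|w\|\le r_1$.*

(c) *For each fixed $R$, the first and second derivatives of $W$ in the polar angle $\vartheta$ are $2^{-\Omega(J)}$, uniformly on $\|w\|\le R$.*

*Proof.* For the exact unit vectors, $\sum_ja_ja_j^{\mathrm T}=\frac J2I$. After rounding, this sum lies between $\frac J3I$ and $JI$, and $\sum_ja_j=0$. This gives (a). For (b), choose $r_1$ so that $\varphi''<\kappa/12$ on $[\tau-2r_1,\tau+2r_1]$.

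For $\varrho\le R$, the functions $\vartheta\mapsto\varphi(\tau+\varrho\cos\vartheta)$ extend analytically, with a common bound, to a fixed complex strip. Their Fourier coefficients therefore decay exponentially. Summing $J$ equally spaced translates retains only the frequencies divisible by $J$. This proves (c) for the exact vectors, and rounding changes the derivatives by $O(J2^{-J})$. □

The last lemma supplies the starting problem for Theorem 2. It uses the standard repeated-squaring argument (see [15]), and we include the proof for completeness.

**Lemma 4.** *Deciding whether a rational quartic form takes a negative value is $\exists\mathbb R$-hard.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether integer quadratic polynomials have a common zero $\xi$ in the unit ball [16]. Homogenize them with a variable $\xi_0$, append the form $\xi_0^2-\|\xi\|^2-\xi_*^2$ with a new variable $\xi_*$, and let $f$ be the sum of the squares of these forms.

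If the system is solvable, then $f$ has a zero with $\xi_0=1$. Otherwise $f$ is positive definite. By [17], the minimum of a positive definite integer quartic form on the unit sphere is at least $2^{-2^k}$, where $k$ is a fixed polynomial in its encoding length. In that case $f\ge2^{-2^k}\xi_0^4$.

With $s_0=1/4$, define

$$U(s_1,\dots,s_k)=64\sum_{j=1}^k(s_j-s_{j-1}^2)^2-s_k^2+s_k^4.$$

At $s_j^*=4^{-2^j}$ we have $U<0$. Conversely, suppose $U(s)<0$. Then $d=\max_j|s_j-s_{j-1}^2|<1/16$, and induction gives $|s_j|\le1/4$ and $|s_j-s_j^*|\le2d$. Hence

$$U(s)\ge64d^2-2(s_k^*)^2-8d^2\ge-2^{-2^k}.$$

So the quartic form $f+\xi_0^4U(s/\xi_0)$ takes a negative value exactly when the system is solvable. □

We now prove the main result. The use of copositivity and independent sets follows [9] [10]. Step 3 adapts the nonsingular-submatrix argument of [5].

**Theorem 1.** *Let $\lambda_1,\lambda_2,\delta$ be positive rationals with $\lambda_1>4\lambda_2\delta$, and let $\kappa\in(0,\mu/2]$ be rational. There is $\varepsilon_0>0$ such that the following task is NP-hard: given rational $(A,y)$ satisfying* (4), *find a point within distance $\varepsilon_0\sqrt N$ of some local minimizer of $F$.*

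*Proof.* We decide whether a graph on $n$ vertices, with adjacency matrix $B$, has an independent set of size $s$, where $2\le s\le n$. We may assume that $n$ is large. Put

$$M=2(s-1)(I+B)-2\,\mathbf 1\mathbf 1^{\mathrm T}+I.$$

Then $M\equiv I\pmod 2$ and $1\le\|M\|\le3n^2$.

In the YES case, the indicator $\xi$ of an independent set of size $s$ satisfies $\xi^{\mathrm T}M\xi=-s$. In the NO case, the Motzkin–Straus theorem [18] gives $(s-1)u^{\mathrm T}(I+B)u\ge(\mathbf 1^{\mathrm T}u)^2$ for $u\ge0$. Hence $u^{\mathrm T}Mu\ge\|u\|^2$ for all $u\ge0$.

Set

$$\gamma=\frac1{2n^5},\qquad r=\gamma^{2n},\qquad \alpha=2^{-n^2},\qquad J=2n^3.$$

For $v=(z,u,w)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^2$, define

$$\begin{aligned}
G(v)&=\sum_{i=1}^nS(z_i,u_i)+\sigma\gamma\,u^{\mathrm T}Mu+W(w)+\Lambda(u,w_1),\\
\Lambda(u,t)&=\sum_{i=1}^nS(\alpha u_i,\alpha^3t)+\sigma\alpha^5r^2t.
\end{aligned} \tag{14}$$

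This function has the form (7) with $N=8n+J\le2J$, and it can be written down in polynomial time. We have

$$\|Lv\|^2\ge c\big(\|z\|^2+\|u\|^2\big)+\tfrac J3\|w\|^2. \tag{15}$$

The copies of $S$ and the function $W$ have deficit $\kappa/4$, and $\gamma\|M\|\to0$. Hence $G$ is admissible. Since $S$ is even in its first argument and has bounded second derivatives,

$$|\partial_{u_i}\Lambda|\le C\alpha^2|u_i|,\qquad |\partial_t^2\Lambda|\le Cn\alpha^6. \tag{16}$$

Let $v$ be any local minimizer of $G$. We show that the sign of $w_1$ reveals the answer.

**Step 1: a bound on $v$.** By (P2) and admissibility,

$$v^{\mathrm T}\big(\nabla G(v)-\nabla G(0)\big)\ge\left(\tfrac{2\kappa}3-\tfrac\kappa2\right)\|Lv\|^2-C\sqrt N\,\|Lv\|.$$

The left side equals $-\sigma\alpha^5r^2w_1\le C\|Lv\|$. Thus $\|Lv\|\le C\sqrt N$, and (15) gives $\|u\|\le C\sqrt N$ and $\|w\|\le C$.

**Step 2: in the NO case, $u=0$.** Split $u=u^+-u^-$ into positive and negative parts. By (10), $\mathcal ES(z_i,u_i)\ge c_0(u_i^-)^2$. Also,

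$$u^{\mathrm T}Mu\ge\|u^+\|^2-2\|M\|\|u^+\|\|u^-\|-\|M\|\|u^-\|^2\ge\tfrac12\|u^+\|^2-3\|M\|^2\|u^-\|^2.$$

Apply $\mathcal E$ to $G$ in the variables $(z,u)$. Using (16) and $\gamma\|M\|^2\to0$, we get

$$0=\mathcal EG\ge c_0\|u^-\|^2+4\sigma\gamma\,u^{\mathrm T}Mu-C\alpha^2\|u\|^2\ge\sigma\gamma\|u\|^2.$$

**Step 3: in the YES case, $\|u\|\ge r$.** Suppose that $\|u\|<r$. Stationarity gives

$$\partial_zS(z_i,u_i)=0,\qquad \partial_uS(z_i,u_i)=-2\sigma\gamma(Mu)_i+O(\alpha^2|u_i|). \tag{17}$$

Hence $\mathcal ES(z_i,u_i)=2u_i\,\partial_uS(z_i,u_i)\le C\|u\|^2$, and (10) yields $z_i^2\le C\|u\|$. We may therefore use (9), which gives, at $(z_i,u_i)$,

$$\partial_zS=2z_i\big[2\sigma(z_i^2-u_i)+O(\|u\|^2)\big],\qquad \partial_uS=2\sigma(u_i-z_i^2)+O(\|u\|^2).$$

Let $\Delta$ be the diagonal matrix with $\Delta_{ii}=1$ if $z_i=0$ and $\Delta_{ii}=0$ otherwise. In both cases, the first equation of (17) implies $\partial_uS=2\sigma\Delta_{ii}u_i+O(\|u\|^2)$. The second equation then gives

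$$\|(\gamma^{-1}\Delta+M)u\|\le C\gamma^{-1}\big(\sqrt n\,r+\alpha^2\big)\|u\|. \tag{18}$$

The integer matrix $\gamma^{-1}\Delta+M$ is congruent to $I$ modulo $2$, so its determinant is odd. Its norm is at most $2/\gamma$, so its least singular value is at least $(\gamma/2)^{n-1}$. For large $n$, (18) forces $u=0$, and hence $z=0$.

However, by (9) and (16), as $t\to0$,

$$G(t\xi,t^2\xi,w)-G(0,0,w)\le-(\sigma\gamma-C\alpha^2)\,s\,t^4+O(nt^6).$$

This is negative for small $t\ne0$, which contradicts local minimality.

**Step 4: the position of $w$.** Write $\Lambda'=\partial_t\Lambda(u,w_1)$. By (9) and Step 1,

$$\Lambda'=\sigma\alpha^5\big(r^2-2\|u\|^2+O(\alpha N^3)\big).$$

Since $\alpha N^3=o(r^2)$, Steps 2 and 3 give $|\Lambda'|\ge\sigma\alpha^5r^2/2$. The sign of $\Lambda'$ is positive in the NO case and negative in the YES case.

We have $\partial_{w_2}^2W=\partial_{w_2}^2G\ge0$, so $\|w\|>r_1$ by Lemma 3(b). The optimality conditions in the polar angle of $w$ are

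$$\partial_\vartheta W-w_2\Lambda'=0,\qquad \partial_\vartheta^2W-w_1\Lambda'+w_2^2\,\partial_t^2\Lambda\ge0.$$

By Lemma 3(c) and (16), each of $\partial_\vartheta W$, $\partial_\vartheta^2W$ and $\partial_t^2\Lambda$ is $o(|\Lambda'|)$. The first condition gives $w_2=o(1)$, so $|w_1|\ge r_1/2$. The second then shows that $w_1$ and $\Lambda'$ have opposite signs. Therefore

$$w_1\ge r_1/2\ \text{ in the YES case},\qquad w_1\le-r_1/2\ \text{ in the NO case}. \tag{19}$$

**Step 5: decoding.** Apply Algorithm 1 to $G$ and set $\varepsilon_0=r_1/10$. Suppose that $\hat x$ is within $\varepsilon_0\sqrt N$ of a local minimizer $x$ of $F$. By Lemma 1, $\pi(x)$ is a local minimizer of $G$. Let $w$ and $\hat w$ be the last two coordinates of $\pi(x)$ and $\pi(\hat x)$. By (8) and (15),

$$\|\hat w-w\|\le2\varepsilon_0\sqrt{3N/J}\le2\sqrt6\,\varepsilon_0<r_1/2.$$

By (19), the sign of $\hat w_1$ decides the independent set instance. □

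Below, $\forall\mathbb R$ denotes the class of complements of problems in $\exists\mathbb R$.

**Theorem 2.** *Fix parameters as in Theorem 1, and consider rational $(A,y)$ satisfying* (4). *Deciding whether $\min F<t$ for a given rational $t$ is $\exists\mathbb R$-complete. Deciding whether a given rational critical point is a local minimizer is $\forall\mathbb R$-hard.*

*Proof.* Membership in $\exists\mathbb R$ follows by introducing a variable for each $1/(x_i^2+\delta)$.

For hardness, let $p$ be a rational quartic form. By polarization, $p(z)=\sum_i\beta_i\ell_i(z)^4$, with polynomially many integer linear forms $\ell_i$ and rational $\beta_i$. We include all coordinate functions among the $\ell_i$, allowing zero coefficients. After scaling $p$, we may assume that $\sum_i|\beta_i|$ is smaller than any required constant. Then

$$G(z,u)=\sum_i\left[S(\ell_i(z),u_i)+\frac{\sigma\beta_i}{1-\beta_i}u_i^2\right]$$

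is admissible and has a critical point at the origin. We use the identity

$$(\zeta-u)^2+\frac\beta{1-\beta}u^2=\beta\zeta^2+\frac{\big(u-(1-\beta)\zeta\big)^2}{1-\beta}. \tag{20}$$

If $p(z)<0$, take $u_i=(1-\beta_i)\ell_i(z)^2$. Then $G(tz,t^2u)=\sigma p(z)t^4+o(t^4)$, so the origin is not a local minimizer.

Now suppose that $p\ge0$. We claim that there are constants $\beta_*,r_2>0$ such that, for scalars with $|\beta|\le\beta_*$ and $0<z^2+u^2\le r_2^2$,

$$\mathcal ES(z,u)+\frac{4\sigma\beta}{1-\beta}u^2>4\sigma\beta z^4. \tag{21}$$

Put $\zeta=z^2$. By (9) and (20), the difference between the two sides is

$$\frac{4\sigma}{1-\beta}\big(u-(1-\beta)\zeta\big)^2+\Gamma(\zeta,u)+O\big((\zeta+|u|)^4\big),$$

where $\Gamma$ is a fixed cubic form. Restricting (10) to $u=z^2$ shows that $\Gamma(1,1)>0$. Choose $\beta_*<1/2$ so that $\Gamma\ge c\zeta^3$ on the sector $|u-\zeta|\le2\beta_*\zeta$. Inside this sector, $\Gamma$ dominates the remainder near the origin. Outside it,

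$$|u-(1-\beta)\zeta|\ge\tfrac12|u-\zeta|\ge c(\zeta+|u|),$$

so the square dominates the other terms. This proves (21).

For $(z,u)\ne0$, let $\varrho^2=\max_i(\ell_i(z)^2+u_i^2)>0$. If $\varrho\le r_2$, summing (21) gives $\mathcal EG>4\sigma p(z)\ge0$. Outside the disc of radius $r_2$, the right side of (10) is at least $c(z^2+u^2)$. So if $\varrho>r_2$, then

$$\mathcal EG\ge c\varrho^2-8\sigma\varrho^2\sum_i|\beta_i|>0.$$

Thus $G$ strictly increases along every curve $t\mapsto(tz,t^2u)$, $t>0$, and the origin is its global minimizer.

By Lemma 1, the origin corresponds to the rational critical point $x^\circ=T^{-1}(\tau)\mathbf 1$ of $F$. This point is a global minimizer if $p\ge0$, and it is not a local minimizer otherwise. Both hardness statements follow from Lemma 4, with $t=F(x^\circ)$. □

**Theorem 3.** *Fix parameters as in Theorem 1. The following problem is CLS-complete: given rational $(A,y)$ satisfying* (4) *and a rational $\varepsilon>0$ in binary, find $x$ with $\|\nabla F(x)\|\le\varepsilon$.*

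*Proof.* Let $\rho(t)=t^2/(t^2+\delta)$ and

$$\Phi(x)=(A^{\mathrm T}A+2\lambda_2I)^{-1}\big(A^{\mathrm T}y-\lambda_1\rho'(x)\big), \tag{22}$$

with $\rho'$ applied entrywise. Then $\nabla F(x)=(A^{\mathrm T}A+2\lambda_2I)(x-\Phi(x))$. The map $\Phi$ is polynomial-time computable, bounded and Lipschitz, with bounds of polynomial bit length. Finding an almost fixed point of such a map is in PPAD [19].

If $\|\nabla F(x)\|>\varepsilon$, then a short gradient step, rounded to an exponentially fine grid, decreases $F$. Since $F(x)\ge\lambda_2\|x\|^2$, this local search stays in a bounded set, so the problem is also in PLS. By [11], it is in CLS.

For hardness we use the following CLS-complete problem [12]. Given a rational quadratic $f$ and $\theta>0$ in binary, find $z\in[-1,1]^n$ such that, for every $i$,

$$z_i>-1\ \Rightarrow\ \partial_if(z)\le2\theta,\qquad z_i<1\ \Rightarrow\ \partial_if(z)\ge-2\theta. \tag{23}$$

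By scaling, we may assume that $\theta\le1/4$ and that the coefficients of each affine function $\partial_if$ have absolute sum at most one.

We replace each box constraint by a chain of squarings. Take $\gamma=c_1\theta^2$, $k=\lceil C_1\log(1/\theta)\rceil$ and $\eta=c_2\gamma\theta2^{-k}$. The rational constants are chosen in this order, with $c_1$ small, $C_1$ large and $c_2$ small. Put

$$S^\eta(z,u)=\sigma^{-1}\eta^{-4}S(\eta z,\eta^2u).$$

By Lemma 2,

$$\mathcal ES^\eta\ge c\min\{(z^2-u)^2,\ z^2+u^2\}\ \text{ on }\mathbb R^2,\qquad \nabla S^\eta=\nabla(z^2-u)^2+O(\eta^2)\ \text{ on }[-2,2]^2. \tag{24}$$

Use variables $v_{ij}$ for $1\le i\le n$ and $0\le j\le k$, write $z_i=v_{i0}$, and define

$$\widehat G(v)=\gamma f(z)+\sum_{i=1}^n\Big[\sum_{j=1}^kS^\eta(v_{i,j-1},v_{ij})+v_{ik}^2\Big].$$

The function $G=\sigma\eta^4\widehat G$ is admissible, because $\|Lv\|^2\ge2\eta^2\|z\|^2$ and $\|\nabla^2f\|\le1$. Apply Algorithm 1 and choose a rational $\varepsilon\le\sigma\eta^5/\|L\|$ of polynomial bit length. By (8), any solution $x$ gives a point $v=\pi(x)$ with $\|\nabla\widehat G(v)\|\le\eta$.

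Let $Z=\max\{1,\|v\|_\infty\}$. For each $i$, expanding $\sum_j2^jv_{ij}\,\partial_{v_{ij}}\widehat G$ gives

$$\sum_{j=1}^k2^{j-1}\mathcal ES^\eta(v_{i,j-1},v_{ij})+2^{k+1}v_{ik}^2\ \le\ -\gamma z_i\partial_if(z)+2^{k+1}\eta Z\ \le\ 2\gamma Z^2. \tag{25}$$

Suppose that $Z=|v_{ij}|\ge2$. Then either $j=k$ or $v_{ij}^2-v_{i,j+1}\ge Z$. In both cases the left side of (25) is at least $cZ^2$, which is impossible for small $c_1$. Hence $Z<2$.

Fix $i$, abbreviate $v_j=v_{ij}$, and put $d_j=v_j-v_{j-1}^2$. On $[-2,2]^2$ we have $(z^2-u)^2\le8(z^2+u^2)$. Thus (24) and (25) imply

$$|d_j|\le\theta/4,\qquad |v_k|\le\theta/4,\qquad z_i\,\partial_if(z)\le\theta/2. \tag{26}$$

Backward induction on $v_{j-1}^2\le|v_j|+\theta/4$ gives $|z_i|\le1+\theta$.

Suppose that $|z_i|\le1-\theta$. If $|v_{j-1}|\le1-s$ with $\theta\le s\le1/2$, then $|v_j|\le1-5s/4$. If $|v_{j-1}|\le1/2$, then $|v_j|\le1/3$. Hence $|v_j|\le1$ for all $j$, and $|v_j|\le1/3$ for $j\ge k_0$, where $k_0=O(\log(1/\theta))$ does not depend on $C_1$.

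By (24), approximate stationarity reads

$$\gamma\,\partial_if(z)=4z_id_1+O(\eta),\qquad d_j=2v_jd_{j+1}+O(\eta)\quad(1\le j<k).$$

By the choice of $C_1$ and $c_2$, it follows that

$$\gamma|\partial_if(z)|\le4\cdot2^{k_0}(2/3)^{k-k_0}+O(2^k\eta)\le\gamma\theta.$$

If instead $|z_i|>1-\theta$, then (26) gives $\operatorname{sign}(z_i)\,\partial_if(z)\le\theta$. Replace each such $z_i$ by its sign. This changes every partial derivative by at most $\theta$, so the resulting point satisfies (23). □

## 4. Comparisons

### 4.1. Comparison with the Tractable Cases

The next statement shows that the parameter range in the theorems and the order $\sqrt N$ in Theorem 1 are sharp.

**Proposition 1.** *Fix any positive rationals $\lambda_1,\lambda_2,\delta$, and let $(A,y)$ be rational.*

(a) *$F$ is convex if and only if $A^{\mathrm T}A\succeq\mu I$, which always holds when $\lambda_1\le4\lambda_2\delta$. In that case $F$ has exactly one critical point, and it can be computed to distance $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

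(b) *The ridge estimate $(A^{\mathrm T}A+2\lambda_2I)^{-1}A^{\mathrm T}y$ is within distance $\frac{\lambda_1}{2\lambda_2}\sqrt{N/\delta}$ of every critical point of $F$.*

(c) *Deciding whether the value of* (1) *is less than a given rational is in NP.*

*Proof.* (a) By (5) and (6), $\nabla^2F\succeq A^{\mathrm T}A-\mu I$, with equality at $\sqrt\delta\,\mathbf 1$. This proves the criterion. By (5), $h''(t)\ge c\min\{1,(|t|-\sqrt\delta)^2\}$. Integrating twice gives

$$h(t+s)-h(t)-h'(t)s\ge c\min\{s^2,s^4\}.$$

So in the convex case, any critical point $x^*$ satisfies

$$F(x)-F(x^*)\ge c\sum_i\min\big\{|x_i-x_i^*|^2,\ |x_i-x_i^*|^4\big\}.$$

A minimizer exists in the ball $\lambda_2\|x\|^2\le F(0)$. The ellipsoid method [20] minimizes $F$ to additive error $c\varepsilon^4/N^2$ within the stated time, and this suffices.

(b) Critical points are fixed points of (22), and $|\rho'|\le\delta^{-1/2}$.

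(c) Guess a support and solve the ridge problem on it exactly. □

### 4.2. Comparison with Other Penalties

The hardness proofs used the penalty only through (6) and (P1)–(P3). They therefore cover other smoothings.

**Proposition 2.** *Replace $\lambda_1t^2/(t^2+\delta)$ in* (2) *by a fixed real-analytic function $\psi(t)$ with bounded derivative. Assume that $\psi''$ attains its minimum $-\mu'<-2\lambda_2$ at a point where $\psi''''>0$, and put $\mu=\mu'-2\lambda_2$.*

(a) *If $\mu'$ is rational and $\psi'$ is a rational function over $\mathbb Q$, then Theorem 1, the $\forall\mathbb R$-hardness in Theorem 2 and the CLS-hardness in Theorem 3 remain true.*

(b) *If $\mu'$ and the derivatives of $\psi$ at each fixed rational point are polynomial-time computable reals, then finding $x$ with $\|\nabla F(x)\|\le\varepsilon$, for $\varepsilon$ in binary, is CLS-hard.*

*Proof.* With $h(t)=\psi(t)+\mu't^2/2$, identity (6) and properties (P1) and (P2) hold. Under the assumptions of (a), so does (P3), and additive constants play no role. This proves (a).

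For (b), perform the reduction of Theorem 3 with real coefficients. The quantities $\mu I+\nabla^2Q$ and $\nabla Q(0)$ arise from finitely many fixed computable reals, through matrix arithmetic and one inversion. The norm of $K^{-1}$ is at most exponential in a polynomial of the input length. So both quantities can be computed to polynomially many bits in polynomial time. Round them before steps 3 and 4 of Algorithm 1.

Since $\psi'$ is bounded and $\lambda_2>0$, every point where the rounded objective has gradient norm at most one obeys a bound of the same exponential kind. Sufficiently fine rounding therefore changes the gradient at such points by less than $\varepsilon/2$. An $\varepsilon/2$-solution of the rounded instance then solves the original one. □

For $\psi=\lambda_1\log(1+t^2/\delta)$ we have

$$\psi''(t)+\frac{\lambda_1}{4\delta}=\frac{\lambda_1}{4\delta}\,\frac{(t^2-3\delta)^2}{(t^2+\delta)^2},$$

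so part (a) applies to rational parameters with $\lambda_1>8\lambda_2\delta$.

Part (b) applies, for rational parameters with $\min\psi''<-2\lambda_2$, to the Gaussian penalty $\lambda_1(1-e^{-t^2/\delta})$ of [4] and to $\lambda_1(t^2+\delta)^{q/2}$ with $0<q<1$. Their second derivatives are least at $t^2=3\delta/2$ and $t^2=3\delta/(1-q)$, respectively, and these points are simple zeros of $\psi'''$.

## 5. Conclusion

For fixed positive rational parameters, the generalized elastic net with smoothed ℓ₀ penalty has a sharp worst-case threshold at $\lambda_1=4\lambda_2\delta$. Up to this threshold, its minimizer can be approximated efficiently. Beyond it, unless P = NP, no polynomial-time algorithm can guarantee a distance to a local minimizer of smaller order than ridge regression does. In the same range, the global decision problem is $\exists\mathbb R$-complete and high-accuracy stationarity is CLS-complete.

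The hard instances have at least as many rows as columns, and their entries are tuned to polynomially many bits. The results therefore do not conflict with the good behavior on random underdetermined matrices reported in [5].
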